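\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,cite,hyperref}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\hH}{\hat{\mathbf{H}}}
\newcommand{\cC}{\mathcal{C}}

\title{Exact Minimax Error of Over-the-Air Federated Learning\\ with Adaptively Scheduled Local Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In event-triggered Over-the-Air Federated Learning (OTA-FL), the number of local steps a client completes can depend on the gradients it has already drawn. Averaging those gradients is then biased. We determine the best accuracy attainable when local steps, aggregation times and fading are chosen by a scheduler that sees the whole past. For smooth strongly convex objectives, we give an $O(1/T)$ bound whose leading term is free of channel noise, fading, dimension and data heterogeneity. In the group model of CHARGE-FL, its constant for the mean-squared error is optimal. When the Hessian is Lipschitz, we solve the problem for every law $\nu$ of the clients' step patterns. For long horizons and many clients, the minimax optimality gap is $(1+o(1))M^2\cC(\nu)/(2\mu N)$, where $\cC(\nu)$ is the effective conductance of the tree of patterns. If each client takes a step at least every $W$ slots, adaptive scheduling costs a worst-case factor of $(1+o(1))W/\ln^2W$ over scheduling fixed in advance.
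\end{abstract}

\section{Introduction}

Federated Learning (FL) lets edge devices train a common model while their data stay local \cite{mcmahan}. In a wireless network the uplink is the bottleneck, and OTA-FL relieves it by letting the multiple access channel (MAC) add the clients' signals. COTAF \cite{cotaf} retains an $O(1/T)$ rate under receiver noise. Later methods add control variates \cite{cobaaf}, approach the statistical rate when the channel distortion is small \cite{zhangmou}, or tolerate unequal fading that is independent across rounds \cite{fedoag}. Fatima et al.\ \cite{charge} proposed CHARGE-FL, in which the channel, the clients or the progress of learning may trigger an aggregation. Their Theorem~1 states an $O(1/T)$ optimality gap. Its constant grows with the gradient bound, the condition number, the data heterogeneity and the channel noise.

\noindent Unequal computation is well understood when the schedule does not depend on the samples. FedNova \cite{fednova} normalizes each update by its step count, and MIFA \cite{mifa} stores the updates of absent clients. Malenia SGD \cite{malenia,tyurin} is order-optimal, with a rate governed by the harmonic mean of the step counts. The model of \cite{tyurin} admits arbitrary speeds, provided that they are independent of the gradient noise. A trigger based on learning progress violates this independence, and the resulting bias is familiar from the estimation of one mean at a stopping time \cite{shin,kirichenko}. In FL it is more serious, since averaging over clients does not reduce it. The closest adaptive models are those of Su et al.\ \cite{su}, whose adversary inspects and deletes updates and thereby forces an error floor, and of Dahan et al.\ \cite{dahan}, whose delays depend on the sample being processed. Our scheduler sees all earlier samples and decides who computes next.

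\noindent\textbf{Contributions:} Theorem~\ref{thm:main} strengthens the guarantee stated in \cite{charge}. It covers fully adaptive schedules under weaker assumptions on the losses, improves the leading constant by a factor of at least $32NL/\mu$ for fixed groups, and has a matching lower bound. It uses a different aggregation rule, which is necessary because the rule of \cite{charge} can converge to the wrong model (Section~\ref{ssec:het}). Theorem~\ref{thm:tree} gives the exact asymptotic minimax gap for every law of step patterns, and shows that a conductance replaces the harmonic mean. Theorem~\ref{thm:price} finds the largest ratio between the two. To our knowledge, the minimax cost of adaptive local steps has not been determined before.

\section{System Model}

A server and $N$ clients minimize $F(\bth)=\frac1N\sum_{k=1}^Nf_k(\bth)$ over $\bth\in\mathbb{R}^d$. The minimizer is $\bth^*$ and the minimum is $F^*$. An \emph{environment} consists of the losses, which may be drawn at random before slot $1$, their gradient oracles, and a scheduler. The scheduler knows the losses and the entire past, and may randomize. At the start of slot $t$ it chooses indicators $\chi_t^k\in\{0,1\}$ and fading magnitudes $h_t^k$, and decides whether $t$ belongs to the set $\mathcal{T}_{\rm agg}$ of aggregation slots.

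If $\chi_t^k=1$, client $k$ takes a \emph{local step}: it evaluates one fresh stochastic gradient of $f_k$ at a point of its choice. The sequence $\chi^k=(\chi_1^k,\dots,\chi_T^k)$ is its \emph{pattern}. If $t\in\mathcal{T}_{\rm agg}$, then after phase compensation the server receives
\begin{equation}
\mathbf{y}_t=\sum_kh_t^k\mathbf{x}_t^k+\mathbf{w}_t,\qquad \|\mathbf{x}_t^k\|^2\le P,
\end{equation}
with fresh noise $\mathbf{w}_t\sim\mathcal{N}(0,\sigma_w^2\mathbf{I}_d)$. Each client knows its own channel, and the downlink is error-free. An aggregation slot is \emph{usable} for client $k$ if $h_t^k\ge\hat h$, where $\hat h>0$ is a threshold. Two parameters limit the scheduler: $W$ bounds the wait for a local step, and $U$ controls the wait for a usable slot (see AS3 below). Iterates lie in the ball $\Theta=\{\|\bth\|\le D\}$, whose projection is $\Pi$.

\subsection{Causal Weighting and Precoding}

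A client's weights are \emph{causal} if each is fixed before its gradient is drawn, and if they sum to one whatever the scheduler does. Such weights remove the bias. This principle is used in adaptive experiments \cite{hadad}. Balancing clients through local clocks or elapsed time appears in \cite{borkar,fedau,fedawe}. Our task is to make the variance of the weighted sum as small as possible.

\noindent\textbf{Scheme I (unknown schedule and horizon):} Epoch $j$ has a sampling phase of $j^2+jW$ slots, followed by an upload. Suppose that a client's steps fall in slots $s_1<s_2<\cdots$ of this phase, counted from $1$, and put $s_i=0$ for $i\le0$. Its $i$-th gradient receives the weight
\begin{equation}\label{eq:weights}
a_{j,i}=\frac{\min(s_i,j^2)-\min(s_{i-j},j^2)}{j^3}.
\end{equation}
Let $\ell_j$ be the length of the epoch and $T_j=\ell_1+\dots+\ell_j$. For $p\in\{1,2\}$ set
\[
\Lambda_j=(\gamma+T_j)^p,\qquad\lambda_j=\Lambda_j-\Lambda_{j-1},\qquad\eta_j=\frac{\lambda_j}{\mu\Lambda_j}.
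\]
The constant $\gamma$ is chosen so that $\eta_j\le1/(2L)$ for all $j$, which is possible because $\ell_j/T_j\to0$. Algorithm~\ref{alg} lists the steps.

\noindent\textbf{Scheme II (known pattern law and horizon):} Let $\nu$ be a law on patterns in $\{0,1\}^T$ that have a $1$ in every $W$ consecutive entries. Define
\begin{equation}\label{eq:cond}
\cC(\nu)=\min\Big\{\Ex_\nu\sum_t\chi_ta_t^2\;:\;a_t=a_t(\chi_{\le t})\ge0,\ \ \sum_t\chi_ta_t=1\ \ \nu\text{-a.s.}\Big\}.
\end{equation}
Consider the tree of pattern prefixes. Give the edge into a prefix ending in $1$ a conductance equal to the probability of that prefix, and short-circuit the other edges. By Dirichlet's principle \cite{lyons}, $\cC(\nu)$ is the effective conductance from the root to the leaves.

The scheme is a one-step Newton estimator \cite{vaart}. A warm-up of $T_{\rm w}=O(T^{4/5}\ln T)$ slots, specified in Appendix~\ref{app:upper}, gives a point $\hat\bth\in\Theta$ and a Hessian estimate $\hH$. Clients then sample at $\hat\bth$ until slot $T$. They use the optimal weights of \eqref{eq:cond}, rescaled to sum to one over the slots after $T_{\rm w}$, and upload their weighted sums. From the decoded average $\hat\vz$, the server outputs
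\begin{equation}\label{eq:newton}
\bth^+=\arg\min_{\bth\in\Theta,\ \|\bth-\hat\bth\|\le T^{-1/5}}\ \langle\hat\vz,\bth-\hat\bth\rangle+\tfrac12(\bth-\hat\bth)^\top\hH(\bth-\hat\bth).
\end{equation}

\noindent\textbf{Fading Channels:} The upload combines two known devices, truncated channel inversion \cite{cotaf} and digit-wise over-the-air summation \cite{sahin}. For an integer precision $q\ge2$, a client clips each coordinate $z$ of its vector $\vz_k$ to $[-q,q]$ and writes $\lfloor q(z+q)\rfloor$ with $b=\lceil\log_2(2q^2+1)\rceil$ bits. Each bit position gets a frame of $4mU$ slots, where
\begin{equation}\label{eq:m}
m=\Big\lceil\Big(2+\frac{32dU\sigma_w^2}{\hat h^2P}\Big)\ln\big((N+2d)bq\big)\Big\rceil.
\end{equation}
In its first $m$ usable slots of the frame, the client sends its $d$ bits multiplied by $(\hat h/h_t^k)\sqrt{P/d}$. The server adds the signals of the frame, divides by $m\hat h\sqrt{P/d}$, and rounds to integers. From these bit sums it forms an estimate $\hat\vz$ of $\bar\vz=\frac1N\sum_k\vz_k$. The clients never need to have good channels in the same slot.

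\begin{algorithm}[t]
\KwIn{$\bth_0=0$ and $p\in\{1,2\}$.}
\For{$j=1,2,\dots$}{
Client $k$ samples gradients at $\bth_{j-1}$ and forms their sum $\vz_k$ with the weights \eqref{eq:weights}.\\
The clients upload with precision $q_j=(j+1)^8$, and the server decodes $\hat\vz$.\\
The server broadcasts $\bth_j=\Pi(\bth_{j-1}-\eta_j\hat\vz)$.
}
\KwOut{After $J$ complete epochs, $\bth_J$ and $\bar\bth_J=\sum_{j=1}^J\lambda_j\bth_j/\sum_{j=1}^J\lambda_j$ (with $\bar\bth_0=\bth_0$).}
\caption{Causally weighted aggregation (Scheme I)}\label{alg}
\end{algorithm}

\section{Convergence Analysis and Discussions}

Let $\mathcal{G}_t$ contain everything determined before the gradients and receiver noise of slot $t$ are drawn. We use three assumptions.

\noindent[\textbf{AS1}] $F$ is $L$-smooth and $\mu$-strongly convex, and $\bth^*\in\Theta$.

\noindent[\textbf{AS2}] On the ball $\|\bth\|\le D+1$ we have $\|\nabla f_k\|\le G$. For queries in this ball, and given $\mathcal{G}_t$, the stochastic gradients of slot $t$ are independent and unbiased, and that of client $k$ has variance at most $M_k^2$.

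\noindent[\textbf{AS3}] Every $W$ consecutive slots contain a step of every client. Given any past, each client has a usable slot among the next $U$ with probability at least $1/2$.

\noindent The local losses need not be convex. In \cite{charge}, rounds last at most $E$ slots and contain a step of each client, so $W=2E$ works. If each aggregation is usable with conditional probability at least $p_0$, then $U=E\lceil1/p_0\rceil$ works. Constants in $O(\cdot)$ may depend on $d$, $N$ and the parameters of the channel and the assumptions. They never depend on the horizon, the scheduler, $\nu$, or the window length $\omega$ below. For lower bounds we take $D,M_k>0$ and $G\ge\mu(D+1)+\max_kM_k$. All proofs are in the Appendix.

\begin{lemma}[Upload]\label{lem:upload}
Under AS3, an upload takes $4mUb=O(\ln^2q)$ slots and obeys the power constraint. If $\|\vz_k\|_\infty\le q$ for all $k$, then $\|\hat\vz-\bar\vz\|_\infty\le1/q$ with conditional probability at least $1-1/q$.
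\end{lemma}

\noindent Let $n_k(I)$ count the steps of client $k$ in an interval $I$, and define
\begin{equation}
S_k(\omega)=\min_{\mathcal{I}}\sum_{I\in\mathcal{I}}\frac{|I|^2}{n_k(I)},\qquad V_T(\omega)=\frac{1}{N^2T^2}\sum_kM_k^2S_k(\omega).
\end{equation}
The minimum runs over all partitions of $\{1,\dots,T\}$ into intervals of length at most $\omega$, with $1/0=\infty$. It is taken in hindsight and separately for each client.

\begin{lemma}[Weights]\label{lem:weights}
Under AS3, the weights \eqref{eq:weights} are causal and lie in $[0,W/j^2]$. If $J$ epochs are complete at time $T$, the weights of client $k$ satisfy
\[
\sum_{j\le J}j^4\sum_ia_{j,i}^2\le S_k(\omega)+2\omega J(J+1)\qquad\text{for every }\omega\ge1.
\]
\end{lemma}

\begin{theorem}\label{thm:main}
(a) Suppose AS1--AS3 hold, and let $J$ epochs be complete at time $T$. For every adaptive scheduler and all $T,\omega\ge1$, Scheme I satisfies
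\begin{align}
\Ex\|\bth_J-\bth^*\|^2&\le\frac{\Ex V_T(\omega)}{\mu^2}+O(\omega T^{-4/3})&&(p=1),\label{eq:mse}\\
\Ex[F(\bar\bth_J)-F^*]&\le\frac{2\,\Ex V_T(\omega)}{\mu}+O(\omega T^{-4/3})&&(p=2).\label{eq:gap}
\end{align}
(b) Fix deterministic patterns obeying AS3, with $n_k$ steps by time $T$, and put $V^\circ=N^{-2}\sum_kM_k^2/n_k$. As $T\to\infty$, every algorithm has, on some quadratic instance, mean-squared error at least $(1-o(1))V^\circ/\mu^2$ and gap at least $(1-o(1))V^\circ/(2\mu)$. This holds even if the server sees every gradient.
\end{theorem}

\noindent In the notation of \cite{charge}, round $r$ lasts $\tau_rE$ slots and the clients in $\mathcal{S}_{r,e}$ complete $e$ steps. If $T$ ends a round, taking the rounds as the partition gives
\[
V_T(E)\le\frac1{N^2T^2}\sum_r(\tau_rE)^2\sum_e\frac1e\sum_{k\in\mathcal{S}_{r,e}}M_k^2 .
\]
Now let every round last $E$ slots, let the group sizes $N_e$ be fixed, and let $M_k=M$. The right side becomes $\frac{M^2E}{N^2T}\sum_eN_e/e$, which equals $V^\circ$ when the groups never change. So \eqref{eq:mse} has the optimal constant for every $N$, and \eqref{eq:gap} is within a factor of $4$. Choosing the members of the groups adaptively gains the scheduler nothing at leading order.

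\noindent With $Q$ groups, the fastest taking $E$ steps, and no fading, the bound stated in \cite{charge} (with the constants of its appendix) is at least
\[
\frac{64LG^2}{\mu^2Q(T+\gamma)}\sum_e\frac{e^2}{N_e^2}\sum_eN_e^2\ \ge\ \frac{64LG^2E}{\mu^2(T+\gamma)} .
\]
There $G^2$ bounds the second moment of a gradient, so we may take $M\le G$. The leading term of \eqref{eq:gap} is at most $2M^2E/(\mu NT)$, which is asymptotically smaller by a factor of at least $32NL/\mu$.

\noindent Theorem~\ref{thm:main} pools a client's steps over windows of length $o(T^{1/3})$. To treat speeds that change on the scale of the whole horizon, we add one assumption.

\noindent[\textbf{AS4}] $\nabla^2F$ is $L_2$-Lipschitz.

\noindent Consider all environments satisfying AS1--AS4 with $M_k=M$ in which the pattern of a uniformly chosen client has law $\nu$. Let $\mathcal{R}_{\rm ad}(\nu)$ be the minimax expected gap over this class. Algorithms use the steps of slots $1,\dots,T$, followed by a final upload of $O(\ln^2T)$ slots. Let $\mathcal{R}_{\rm ob}(\nu)$ be the same quantity for the \emph{oblivious} subclass, in which all patterns are drawn before slot $1$. Write $n=\sum_t\chi_t$.

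\begin{theorem}\label{thm:tree}
(a) For every $N$, as $T\to\infty$ and uniformly in $\nu$,
\[
\mathcal{R}_{\rm ad}(\nu)\le\frac{M^2\,\cC(\nu)}{2\mu N}+O(T^{-6/5}\ln T),\qquad
\mathcal{R}_{\rm ob}(\nu)=(1+o(1))\frac{M^2\,\Ex_\nu[1/n]}{2\mu N}.
\]
Scheme II attains the first bound.

\noindent(b) For every $\varepsilon>0$ there is $N_0$, independent of $\nu$, such that for all $N,T\ge N_0$,
\[
\mathcal{R}_{\rm ad}(\nu)\ge(1-\varepsilon)\frac{M^2\,\cC(\nu)}{2\mu N}.
\]
This holds for quadratic losses, even if the server sees every gradient.
\end{theorem}

\noindent Since $\cC(\nu)\ge1/T$, the two bounds agree, constant included, as $T\to\infty$ and then $N\to\infty$. Part (b) covers nonlinear and biased algorithms that examine all the data in hindsight. Its proof builds a scheduler that imitates a correlation between a client's data and its speed, while leaving the pattern law exactly equal to $\nu$.

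\begin{theorem}\label{thm:price}
As $W\to\infty$, uniformly over horizons $T=RW$ with integer $R\ge W$,
\[
\sup_\nu\frac{\cC(\nu)}{\Ex_\nu[1/n]}=(1+o(1))\frac{W}{\ln^2W}.
\]
\end{theorem}

\section{Examples and Discussion}

The examples in this section are analytical. We report no simulations.

\subsection{Varying data heterogeneity}\label{ssec:het}

Take $f_1=(\theta-1)^2/2$ and $f_2=(\theta+1)^2/2$, with exact gradients and a noiseless channel. Let client $1$ take one step per round and client $2$ take two. Both our objective and that of \cite{charge} are minimized at $0$. A round of CHARGE-FL with step sizes $\eta,\eta'$ maps
\[
\theta\mapsto\theta-\tfrac12\big[\eta(\theta-1)+(\eta+\eta'-\eta\eta')(\theta+1)\big].
\]
The prescribed step sizes tend to zero, have a divergent sum, and satisfy $\eta'/\eta\to1$. Hence $\theta\to-1/3$. A strongly convex function cannot have bounded gradients on all of $\mathbb{R}^d$, so the gradient bound in \cite{charge} must be read on a region containing the iterates. Under that reading, its Theorem~1 fails on this example. Scheme I converges to $0$.

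\subsection{Varying SNR}

The channel affects Scheme I only through the upload length \eqref{eq:m}. The leading terms in Theorem~\ref{thm:main} are therefore the same at every fixed positive SNR, although a lower SNR delays the time at which they dominate. Up to time $T$, the scheme transmits in only $O(T^{1/3}\ln^2T)$ slots.

\subsection{Varying the local steps of stragglers}

Let $f_k=\theta^2/2$, with gradient errors uniform on $\{\pm1\}$. In each round, grant a client a second step exactly when its first error is $-1$. Its average error over the round has mean $\frac12\cdot1+\frac12\cdot(-\frac12)=\frac14$. Dividing by the realized step count thus leaves a bias that no number of clients or rounds removes. Theorem~\ref{thm:main} covers this schedule.

In the extremal law for Theorem~\ref{thm:price}, each client is slow at first and switches to full speed at a random time. Then $\Ex_\nu[1/n]$ has order $(\ln W)/T$, so under oblivious switching the clients are almost as useful as if they were always fast. But $\cC(\nu)$ has order $W/(T\ln W)$. Under adaptive switching with the same law, they are only a factor of order $\ln W$ more useful than permanent stragglers.

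\section{Conclusions}

Causal weights give OTA-FL the optimal $1/T$ rate under adaptive local steps, aggregation times and fading. Adaptivity is free for fixed group sizes, and in general its cost is given by the conductance of the pattern tree. The optimality statements are asymptotic, and the remainder constants have not been optimized. The upper bound in the conductance formula needs a Lipschitz Hessian and knowledge of $\nu$, and the lower bound needs many clients. The exact value for small $N$ and general $\nu$ remains open, as does the factor of $4$ in the gap without AS4.

\begin{thebibliography}{99}\small
\bibitem{mcmahan} B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{AISTATS}, 2017.
\bibitem{cotaf} T. Sery, N. Shlezinger, K. Cohen, and Y. C. Eldar, ``Over-the-air federated learning from heterogeneous data,'' \emph{IEEE Trans. Signal Process.}, vol. 69, 2021.
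\bibitem{cobaaf} T. Gafni, K. Cohen, and Y. C. Eldar, ``Federated learning from heterogeneous data via controlled Bayesian air aggregation,'' arXiv:2303.17413.
\bibitem{zhangmou} R. Zhang and W. Mou, ``Federated learning over physical channels: adaptive algorithms with near-optimal guarantees,'' arXiv:2509.02538.
\bibitem{fedoag} M. Xiang, N. Michelusi, Y. C. Eldar, and L. Su, ``Over-the-air federated learning in heterogeneous mobile wireless networks,'' arXiv:2609.32832.
\bibitem{charge} Z. Fatima, Z. Shaban, Y. Jamal, N. Shah, R. Prasad, and B. N. Bharath, ``Channel-adaptive robust aggregation for over-the-air federated learning in heterogeneous networks,'' arXiv:2607.04218.
\bibitem{fednova} J. Wang, Q. Liu, H. Liang, G. Joshi, and H. V. Poor, ``Tackling the objective inconsistency problem in heterogeneous federated optimization,'' in \emph{NeurIPS}, 2020.
\bibitem{mifa} X. Gu, K. Huang, J. Zhang, and L. Huang, ``Fast federated learning in the presence of arbitrary device unavailability,'' arXiv:2106.04159.
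\bibitem{malenia} A. Tyurin and P. Richt\'arik, ``Optimal time complexities of parallel stochastic optimization methods under a fixed computation model,'' arXiv:2305.12387.
\bibitem{tyurin} A. Tyurin, ``Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics,'' arXiv:2408.04929.
\bibitem{shin} J. Shin, A. Ramdas, and A. Rinaldo, ``On the bias, risk and consistency of sample means in multi-armed bandits,'' arXiv:1902.00746.
\bibitem{kirichenko} A. Kirichenko and P. Gr\"unwald, ``Minimax rates without the fixed sample size assumption,'' arXiv:2006.11170.
\bibitem{su} L. Su, M. Xiang, J. Xu, and P. Yang, ``Federated learning in the presence of adversarial client unavailability: Minimax rates,'' arXiv:2305.19971.
\bibitem{dahan} T. Dahan, R. Reshef, S. Goldstein, and K. Y. Levy, ``Bringing order to asynchronous SGD: Towards optimality under data-dependent delays with momentum,'' arXiv:2605.02043.
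\bibitem{hadad} V. Hadad, D. A. Hirshberg, R. Zhan, S. Wager, and S. Athey, ``Confidence intervals for policy evaluation in adaptive experiments,'' \emph{PNAS}, vol. 118, 2021.
\bibitem{borkar} V. S. Borkar, ``Asynchronous stochastic approximations,'' \emph{SIAM J. Control Optim.}, vol. 36, 1998.
\bibitem{fedau} S. Wang and M. Ji, ``A lightweight method for tackling unknown participation statistics in federated averaging,'' in \emph{ICLR}, 2024.
\bibitem{fedawe} M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong, and L. Su, ``Efficient federated learning against heterogeneous and non-stationary client unavailability,'' in \emph{NeurIPS}, 2024.
\bibitem{lyons} R. Lyons and Y. Peres, \emph{Probability on Trees and Networks}, Cambridge Univ. Press, 2016.
\bibitem{vaart} A. W. van der Vaart, \emph{Asymptotic Statistics}, Cambridge Univ. Press, 1998.
\bibitem{sahin} A. \c{S}ahin, ``Over-the-air computation based on balanced number systems for federated edge learning,'' \emph{IEEE Trans. Wireless Commun.}, vol. 23, 2024.
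\bibitem{lan} G. Lan, \emph{First-order and Stochastic Optimization Methods for Machine Learning}, Springer, 2020.
\bibitem{gill} R. D. Gill and B. Y. Levit, ``Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, vol. 1, 1995.
\bibitem{ajk} S. Ankirchner, M. Jeanblanc, and T. Kruse, ``BSDEs with singular terminal condition and a control problem with constraints,'' \emph{SIAM J. Control Optim.}, vol. 52, 2014.
\bibitem{mnar} G. Molenberghs, C. Beunckens, C. Sotto, and M. G. Kenward, ``Every missingness not at random model has a missingness at random counterpart with equal fit,'' \emph{J. R. Stat. Soc. B}, vol. 70, 2008.
\end{thebibliography}

\section{Appendix}

We use one identity throughout. Suppose that, during some phase, all clients sample at a point $\bth$ fixed at its start. Suppose also that their weights $a_t^k\ge0$ are $\mathcal{G}_t$-measurable, with $\sum_t\chi_t^ka_t^k=1$. Then $\bar\vz-\nabla F(\bth)$ is a weighted sum of gradient errors, whose terms are centered and orthogonal by AS2. Conditionally on the past at the start of the phase,
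\begin{equation}\label{eq:var}
\Ex\bar\vz=\nabla F(\bth),\qquad\Ex\|\bar\vz-\nabla F(\bth)\|^2\le\frac1{N^2}\sum_kM_k^2\,\Ex\sum_t\chi_t^k(a_t^k)^2 .
\end{equation}
Likewise $\Ex\|\vz_k\|^2\le G^2+M_k^2$. Markov's inequality and Lemma~\ref{lem:upload} then give
\begin{equation}\label{eq:dec}
\Pr\big(\|\hat\vz-\bar\vz\|_\infty>1/q\big)=O(1/q).
\end{equation}

\subsection{Proofs of Lemmas \ref{lem:upload} and \ref{lem:weights}}

\begin{proof}[Proof of Lemma~\ref{lem:upload}]
The power constraint holds because $\hat h/h_t^k\le1$ in usable slots. Split a frame into $4m$ blocks of $U$ slots. By AS3 and the Azuma--Hoeffding inequality, a given client has fewer than $m$ usable slots with probability at most $\exp(-m/2)$. If no client falls short, the received sum is $m\hat h\sqrt{P/d}$ times the bit sums, plus noise.

The event $t\in\mathcal{T}_{\rm agg}$ is decided before $\mathbf{w}_t$ is drawn. So each coordinate of this noise is sub-Gaussian with variance proxy $4mU\sigma_w^2$. Its magnitude reaches $m\hat h\sqrt{P/d}/2$ with probability at most $2\exp(-m\hat h^2P/(32dU\sigma_w^2))$. By \eqref{eq:m} and a union bound over frames, clients and coordinates, all bit sums are exact with probability at least $1-1/q$. Only the quantization error, at most $1/q$, then remains.
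\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
The weight $a_{j,i}$ is known at the start of slot $s_i$. Also $0\le s_i-s_{i-j}\le jW$, which gives the range. The last $jW$ slots of the phase contain at least $j$ steps, all with $s_i>j^2$. Hence the sum of the weights telescopes to $j\cdot j^2/j^3=1$.

Assume $S_k(\omega)<\infty$ and fix an optimal partition. Let $t_l$ be the slot of the client's $l$-th step overall, with $t_0=0$. If $t_l\in I$, put $\psi_l=|I|/n_k(I)$, so that $\sum_l\psi_l^2=S_k(\omega)$. Both $t_l$ and $\psi_1+\dots+\psi_l$ lie in $(\min I-1,\max I]$, so they differ by at most $\omega$.

Let $l_0$ steps precede epoch $j$, and put $\alpha_i=j^2a_{j,i}$. Since $s_i-s_{i-j}\le t_{l_0+i}-t_{l_0+(i-j)^+}$, we have
\[
\alpha_i\le\beta_i+\frac{2\omega}j,\qquad\beta_i=\frac1j\sum_{l=(i-j)^++1}^{i}\psi_{l_0+l}.
\]
Let $\Psi_j$ be the sum of $\psi_l^2$ over the steps of this sampling phase. Each $\psi_l$ occurs in at most $j$ of the $\beta_i$, so Cauchy--Schwarz gives $\sum_i\beta_i^2\le\Psi_j$. Using $\sum_i\alpha_i=j^2$,
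\[
\sum_i\alpha_i^2\le\sum_i\alpha_i\beta_i+2\omega j\le\tfrac12\sum_i\alpha_i^2+\tfrac12\Psi_j+2\omega j .
\]
Thus $\sum_i\alpha_i^2\le\Psi_j+4\omega j$. Summing over $j\le J$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\textbf{Part (a).} Assume $\Ex V_T(\omega)<\infty$. Then $S_k(\omega)\le\omega T$ almost surely, so $V_T(\omega)=O(\omega/T)$. As $\Theta$ is bounded, we may also assume that $T$ is large. We have $\ell_j=j^2+O(j)$ and $\eta_j=O(1/j)$. Moreover $J$ has order $T^{1/3}$, and $T_J=T(1-O(1/J))$.

Let $v_j$ be the expectation of the variance bound \eqref{eq:var} in epoch $j$. Lemma~\ref{lem:weights} gives $j^4v_j=O(j^2)$ and
\begin{equation}\label{eq:sumv}
\sum_{j\le J}\frac{\ell_j^2v_j}{1-L\eta_j}\le\sum_{j\le J}\big(j^4v_j+O(j)\big)\le T^2\,\Ex V_T(\omega)+O(\omega J^2).
\end{equation}
Put $\delta_j=\Ex\|\bth_j-\bth^*\|^2$ and $\bth_j^\circ=\Pi(\bth_{j-1}-\eta_j\bar\vz)$. By \eqref{eq:dec}, $\Ex\|\bth_j-\bth_j^\circ\|=O(1/q_j)$. Both $F$ and $\|\cdot-\bth^*\|^2$ are Lipschitz on $\Theta$. Replacing $\bth_j^\circ$ by $\bth_j$ therefore changes their expectations by $O(j^{-8})$. The rest is the standard analysis of projected SGD \cite{lan}.

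Let $p=1$. An exact gradient step contracts the distance to $\bth^*$ by $1-\mu\eta_j=\Lambda_{j-1}/\Lambda_j$. Since $\Lambda_j^2=O(j^6)$, \eqref{eq:var} gives
\[
\Lambda_j^2\delta_j\le\Lambda_{j-1}^2\delta_{j-1}+\ell_j^2v_j/\mu^2+O(j^{-2}).
\]
Sum over $j$, apply \eqref{eq:sumv}, and divide by $\Lambda_J^2\ge T_J^2$. This proves \eqref{eq:mse}.

Let $p=2$. Write $\bth=\bth_{j-1}$, $\bth^\circ=\bth_j^\circ$, $\eta=\eta_j$ and $\bm\zeta=\bar\vz-\nabla F(\bth)$. By AS1 and the projection inequality,
\begin{align*}
F(\bth^\circ)-F^*&\le\langle\bar\vz-\bm\zeta,\bth^\circ-\bth^*\rangle-\tfrac\mu2\|\bth-\bth^*\|^2+\tfrac L2\|\bth^\circ-\bth\|^2,\\
2\eta\langle\bar\vz,\bth^\circ-\bth^*\rangle&\le\|\bth-\bth^*\|^2-\|\bth^\circ-\bth^*\|^2-\|\bth^\circ-\bth\|^2 .
\end{align*}
We have $\Ex\langle\bm\zeta,\bth-\bth^*\rangle=0$ and
\[
-\langle\bm\zeta,\bth^\circ-\bth\rangle-\frac{1-L\eta}{2\eta}\|\bth^\circ-\bth\|^2\le\frac{\eta\|\bm\zeta\|^2}{2(1-L\eta)}.
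\]
Combine these, multiply by $\lambda_j$, and use $\lambda_j^2\le4\ell_j^2\Lambda_j$ to get
\[
\lambda_j\Ex[F(\bth_j)-F^*]+\frac\mu2\Lambda_j\delta_j\le\frac\mu2\Lambda_{j-1}\delta_{j-1}+\frac{2\ell_j^2v_j}{\mu(1-L\eta_j)}+O(j^{-2}).
\]
Sum over $j$. Convexity, \eqref{eq:sumv} and $\sum_{j\le J}\lambda_j\ge T_J^2$ prove \eqref{eq:gap}.

\noindent\textbf{Part (b).} All our lower bounds use the following instances. Let $\mathbf{e}_c$ be the $c$-th unit vector. For $|\xi_k|<1$, set
\begin{equation}\label{eq:hard}
f_k(\bth)=\tfrac\mu2\|\bth\|^2-M_k\xi_k\langle\bth,\mathbf{e}_1\rangle .
\end{equation}
The stochastic gradient is $\mu\bth-M_kY\mathbf{e}_1$, where $Y\in\{\pm1\}$ is fresh and has mean $\xi_k$. Every slot is an aggregation slot with all gains equal to $\hat h$. Put $\bar u=\frac1N\sum_kM_k\xi_k$. Then $\bth^*=\bar u\mathbf{e}_1/\mu$, and AS1, AS2 and AS4 hold when $|\bar u|\le\mu D$. An algorithm's output $\bth$ is a randomized function of the patterns and the signs, and
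\begin{equation}\label{eq:reduce}
F(\bth)-F^*=\frac\mu2\|\bth-\bth^*\|^2\ge\frac{(\mu\langle\bth,\mathbf{e}_1\rangle-\bar u)^2}{2\mu}.
\end{equation}
We use the van Trees inequality \cite{gill} in this form. Suppose that a smooth family of positive laws on a finite set has Fisher information at most $\mathcal{J}$ for $|u|\le u_0$. Under the prior density $u_0^{-1}\cos^2(\pi u/(2u_0))$, every randomized estimator satisfies
\begin{equation}\label{eq:vt}
\Ex(\hat u-u)^2\ge(\mathcal{J}+\pi^2/u_0^2)^{-1}.
\end{equation}
Fix $K$, and take $u_0=K\sqrt{V^\circ}$ and $\xi_k=uM_k/(NV^\circ n_k)$. Then $\bar u=u$, $u_0\to0$, and $\xi_k^2\le K^2/n_k\to0$. The Fisher information is
\[
\sum_k\frac{n_k}{1-\xi_k^2}\Big(\frac{M_k}{NV^\circ n_k}\Big)^2=\frac{1+o(1)}{V^\circ}.
\]
So the Bayes risk is at least $V^\circ/(1+o(1)+\pi^2/K^2)$. Letting $K$ grow proves the claim. The error terms are uniform over patterns, because $n_k\ge\lfloor T/W\rfloor$.\qed

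\subsection{The Optimal Causal Weights}

Problem \eqref{eq:cond} is a quadratic control problem with a terminal constraint; see \cite{ajk} for a continuous-time analogue. Let $c_t(\chi_{\le t})$ be the least conditional expected cost of placing unit weight on slots $t,\dots,T$. Placing weight $r$ then costs $r^2c_t$. Put $c_{T+1}=\infty$ and $\bar c_t=\Ex_\nu[c_{t+1}\mid\chi_{\le t}]$. When $\chi_t=1$ we minimize $a^2+(r-a)^2\bar c_t$ over $a$. This gives
\begin{equation}\label{eq:rec}
\frac1{c_t}=\chi_t+\frac1{\bar c_t},\qquad\cC(\nu)=\Ex_\nu c_1 .
\end{equation}
The optimal weight of a step in slot $t$ is $A_t=r_tc_t$, where $r_t$ is the weight not yet placed and $r_1=1$. Cauchy--Schwarz, and comparison with equal weights on the guaranteed steps, give
\begin{equation}\label{eq:cb}
\frac1{T-t+1}\le c_t\le\frac1{\lfloor(T-t+1)/W\rfloor},\qquad\frac1T\le\cC(\nu)\le\frac{2W}T\quad(T\ge W).
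\end{equation}

\begin{lemma}\label{lem:flow}
Fix $\delta\in(0,1)$ and put $\Gamma=2W/\delta$. If $T$ is large in terms of $\delta$ and $W$, then for every $\nu$ there is a function $g(\chi)\in[0,\Gamma]$ with $\Ex_\nu g=1$ such that $\bar g_t=\Ex_\nu[g\mid\chi_{\le t}]$ satisfies
\[
\Ex_\nu\sum_t\chi_t\bar g_t^2\le\frac{1+4W\delta^{1/W}}{\cC(\nu)}.
\]
\end{lemma}

\begin{proof}
Let $\Delta=\lceil\delta T\rceil\ge W$ and $\tau=T-\Delta+1$. For $t<\tau$, the value $\bar c_t$ is finite, and \eqref{eq:rec} gives $r_{t+1}=r_t(1-\chi_tc_t)=r_tc_t/\bar c_t$. Hence $(A_t)_{t\le\tau}$ is a martingale with mean $\cC(\nu)$. Take $g=A_\tau/\cC(\nu)$, so that $\bar g_t=A_{\min(t,\tau)}/\cC(\nu)$. By \eqref{eq:cb}, $\Delta c_\tau\le2W$ and $g\le\Gamma$.

Each block of $W$ slots contains a step, so \eqref{eq:cb} also gives
\[
r_\tau\le\exp\Big(-\sum_{t<\tau}\frac{\chi_t}{T-t+1}\Big)\le\exp\Big(-\sum_{0\le i<\lfloor(T-\Delta)/W\rfloor}\frac1{T-iW}\Big).
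\]
The last sum tends to $W^{-1}\ln(1/\delta)$. Thus $r_\tau\le2\delta^{1/W}$ for large $T$, and $\Delta A_\tau^2=(\Delta c_\tau)r_\tau A_\tau\le4W\delta^{1/W}A_\tau$. Take expectations, add $\Ex_\nu\sum_{t<\tau}\chi_tA_t^2\le\cC(\nu)$, and divide by $\cC(\nu)^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:tree}(a)}\label{app:upper}

\textbf{Warm-up.} Let $\rho=T^{-1/5}$ and $T'=\lceil T^{4/5}\rceil$. We use the usual median device. Suppose that each of $\lceil16\ln T\rceil$ successive estimates is, given the past, within $\epsilon$ of its target with probability at least $3/4$. By the Azuma--Hoeffding inequality, their coordinatewise median is within $\sqrt d\,\epsilon$ with probability at least $1-T^{-2}$.

Apply this to runs of Scheme I with $p=1$ and length $T'$. Theorem~\ref{thm:main} holds conditionally on any past. With $\omega=2W$ it gives mean-squared error $O(1/T')$, so we may take $\epsilon=O(\rho^2)$. Let $\hat\bth$ be the projection of the median onto $\Theta$.

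Apply the device again to estimate $\nabla F$ at $\hat\bth$ and at each $\hat\bth+\rho\mathbf{e}_c$. For one estimate, every client averages its first $\lfloor T'/W\rfloor$ gradients in $T'$ slots and uploads with $q=T^2$. By \eqref{eq:var} and \eqref{eq:dec}, again $\epsilon=O(\rho^2)$. Form the matrix of difference quotients. Let $\hH$ be its Frobenius projection onto the symmetric matrices with spectrum in $[\mu,L]$.

This takes a deterministic number $T_{\rm w}=O(T^{4/5}\ln T)$ of slots. By AS4, there is an event $\mathcal{A}$, determined by time $T_{\rm w}$ and of probability $1-O(T^{-2})$, on which
\[
\|\hat\bth-\bth^*\|=O(\rho^2),\qquad\|\hH-\nabla^2F(\hat\bth)\|=O(\rho).
\]

\noindent\textbf{Main phase.} By \eqref{eq:cb}, the optimal weights place mass $O(T_{\rm w}/T)$ on the warm-up slots. This mass is known at time $T_{\rm w}$, so the rescaled weights are causal. The clients' pattern laws average to $\nu$. By \eqref{eq:var}, the error $\bm\zeta=\bar\vz-\nabla F(\hat\bth)$ has mean zero given the warm-up, and
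\[
\Ex\|\bm\zeta\|^2\le\big(1+O(T_{\rm w}/T)\big)M^2\cC(\nu)/N .
\]
Upload with $q=T^2$. The output \eqref{eq:newton} is the projection of $\hat\bth-\hH^{-1}\hat\vz$ onto a convex subset of $\Theta$ in the $\hH$-norm, so it is Lipschitz in $\hat\vz$. By \eqref{eq:dec}, replacing $\hat\vz$ with $\bar\vz$ changes the expected gap by $O(T^{-2})$. The complement of $\mathcal{A}$ also contributes $O(T^{-2})$.

On $\mathcal{A}$, for large $T$, the constraint set contains $\bth^*$, and $\nabla^2F\preceq(1+O(\rho))\hH$ on that set. Taylor's theorem and nonexpansiveness of the projection give
\[
F(\bth^+)-F^*\le\frac{1+O(\rho)}{2\mu}\big\|\hH(\hat\bth-\bth^*)-\nabla F(\hat\bth)-\bm\zeta\big\|^2 .
\]
Here $\|\hH(\hat\bth-\bth^*)-\nabla F(\hat\bth)\|=O(\rho^3)$, and the cross term has mean zero. Since $\rho^6=T^{-6/5}$ and $\cC(\nu)=O(1/T)$, the adaptive bound follows.

In an oblivious environment the weight $1/n$ is $\mathcal{G}_1$-measurable, and the client knows it when it uploads. The same proof with these weights gives the upper bound on $\mathcal{R}_{\rm ob}$. For the lower bound, draw the patterns independently from $\nu$ and apply the Bayes bound of Appendix~\ref{app:main} conditionally on them. Here $\Ex V^\circ=M^2\Ex_\nu[1/n]/N$.\qed

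\subsection{Proof of Theorem \ref{thm:tree}(b)}

Fix $\delta$ and $K$, take $g$ and $\Gamma$ from Lemma~\ref{lem:flow}, and let $|u|\le u_0=K/\sqrt{NT}$. In this proof the constants in $O(\cdot)$ depend only on $\delta$, $K$ and $W$. Put $B=4Tu_0^2\Gamma^2=O(1/N)$. Take $N$ large enough that $B\le1/10$ and $2Mu_0\Gamma\le\mu D$.

\noindent\textbf{Step 1: the environment.} Use the losses \eqref{eq:hard}. Record a client's data as $(\chi,Y)$ with $Y\in\{\pm1\}^T$, where $Y_t$ is a fair dummy sign if $\chi_t=0$. Showing the dummy signs to the algorithm can only help it. Densities and the norm $\|\cdot\|_2$ refer to the law $\mathsf{R}$ under which $\chi\sim\nu$ and $Y$ is independent and uniform. Clients are independent, and each has one of two hidden types with equal probability.

For type $1$, draw $\chi\sim\nu$ in advance and set $\xi_k=2ug(\chi)$. The data have density $\prod_t(1+2u\chi_tgY_t)$.

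For type $0$, set $\xi_k=0$. Starting from $\Phi_0=1$, define recursively
\begin{equation}\label{eq:tilt}
\hat g_t=\frac{\Ex_{\mathsf R}[g\,\Phi_{t-1}\mid\chi_{\le t},Y_{<t}]}{\Ex_{\mathsf R}[\Phi_{t-1}\mid\chi_{\le t},Y_{<t}]}\in[0,\Gamma],\qquad
\Phi_t=\Phi_{t-1}\big(1-2u\chi_t(g-\hat g_t)Y_t\big).
\end{equation}
Consider the law with density $\Phi_T>0$. Summing out $Y_T,\dots,Y_1$ in turn shows that its $\chi$-marginal is exactly $\nu$. It also shows that $\hat g_t$ is the conditional mean of $g$ given $(\chi_{\le t},Y_{<t})$. Under this law, therefore,
\[
\Ex[Y_t\mid\chi_{\le t},Y_{<t}]=-2u\chi_t\,\Ex[g-\hat g_t\mid\chi_{\le t},Y_{<t}]=0 .
\]
So the law can be generated forward in time. The scheduler draws $\chi_t$ from its conditional law given $(\chi_{<t},Y_{<t})$, and $Y_t$ is then a fresh fair sign. This is a legitimate adaptive scheduler for a client with $\xi_k=0$. A related refactorization is used for missing data in \cite{mnar}.

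Both types have pattern law $\nu$, so the environment belongs to the class. Let $\mathsf{p}_u$ be the density of one client's data, which is the average of the two densities above.

\noindent\textbf{Step 2: the dependence on the future cancels.} We compare $\mathsf{p}_u$ with
\[
\mathsf{q}_u=\prod_t(1+u\chi_t\bar g_tY_t).
\]
Each of our three products has the form $Z_T$, where $Z_t=\prod_{s\le t}(1+\beta_sY_s)$, the coefficient $\beta_s$ depends only on $(\chi,Y_{<s})$, and $\beta_s^2\le B/T$. Orthogonality of martingale increments under $\mathsf{R}$ gives $\|Z_t-1\|_2^2\le\exp(B)-1=O(1/N)$ and
\[
\Big\|Z_T-1-\sum_t\beta_tY_t\Big\|_2^2=\sum_t\|(Z_{t-1}-1)\beta_t\|_2^2=O(N^{-2}).
\]
The terms containing $g$ cancel in the linear part of $\mathsf{p}_u$, which is $u\sum_t\chi_t\hat g_tY_t$. By \eqref{eq:tilt},
\[
\bar g_t-\hat g_t=\Ex_{\mathsf R}\big[(g-\hat g_t)(1-\Phi_{t-1})\mid\chi_{\le t},Y_{<t}\big],
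\]
so $\|\bar g_t-\hat g_t\|_2^2=O(1/N)$. The linear parts of $\mathsf{p}_u$ and $\mathsf{q}_u$ thus differ by $Tu_0^2\,O(1/N)=O(N^{-2})$ in squared norm. Hence $\|\mathsf{p}_u-\mathsf{q}_u\|_2=O(1/N)$.

Next, $\ln\mathsf{q}_u\ge u\sum_t\chi_t\bar g_tY_t-B$. Hoeffding's inequality, conditionally on $\chi$, gives $\mathsf{R}(\mathsf{q}_u<1/2)\le\exp(-1/(8B))=O(N^{-2})$. Since $(\sqrt x-\sqrt y)^2\le\min\{(x-y)^2/y,|x-y|\}$, we obtain
\[
\|\sqrt{\mathsf{p}_u}-\sqrt{\mathsf{q}_u}\|_2^2\le2\|\mathsf{p}_u-\mathsf{q}_u\|_2^2+\|\mathsf{p}_u-\mathsf{q}_u\|_2\,\mathsf{R}(\mathsf{q}_u<1/2)^{1/2}=O(N^{-2}).
\]
Squared Hellinger distance is subadditive over products. So the $N$-fold products of $\mathsf{p}_u$ and $\mathsf{q}_u$ are within $O(N^{-1/2})$ in total variation, uniformly in $u$.

\noindent\textbf{Step 3: the estimation bound.} The Fisher information of the $N$-fold product of $\mathsf{q}_u$ is
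\[
N\,\Ex_\nu\sum_t\frac{\chi_t\bar g_t^2}{1-u^2\bar g_t^2}\le\big(1+O(1/N)\big)\frac{N(1+4W\delta^{1/W})}{\cC(\nu)}.
\]
By \eqref{eq:vt} and $T\le2W/\cC(\nu)$, the Bayes risk for $u$ in this family is at least
\[
\frac{\cC(\nu)}N\cdot\frac{1-O(1/N)}{1+4W\delta^{1/W}+2\pi^2W/K^2}.
\]
Estimators may be clipped to $[-u_0,u_0]$. Passing to the true family $\mathsf{p}_u$ therefore lowers the Bayes risk by at most $O(u_0^2N^{-1/2})$.

Given $u$, the average $\bar\xi=\frac1N\sum_k\xi_k$ has mean $u$ and variance $O(u_0^2/N)$. Replacing the target $u$ with $\bar\xi$ lowers the root risk by at most $O(u_0N^{-1/2})$. Since $\cC(\nu)/N\ge u_0^2/K^2$, both changes have relative size $O(N^{-1/2})$. Finally apply \eqref{eq:reduce} with $\bar u=M\bar\xi$. Choose $\delta$ small, then $K$ large, and then $N$ and $T$ large.\qed

\subsection{Proof of Theorem \ref{thm:price}}

Split the horizon into $R$ blocks of $W$ slots, numbered $R,\dots,1$ in order of time.

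\noindent\textbf{Lower bound.} Let a client step in the first slot of every block, and in every slot of the last $X$ blocks. Choose $X\in\{0,\dots,R\}$ with
\[
\Pr(X\le i)=p_i=\frac{i+R/W}{R+R/W}.
\]
Then $n=R+X(W-1)$, and
\[
\Ex_\nu\frac1n\le\frac1{RW}+\frac1R\sum_{i=1}^R\frac1{R+i(W-1)}\le\frac1T+\frac{\ln W}{R(W-1)}=(1+o(1))\frac{\ln W}T .
\]
Take any causal rule. Let $\alpha_i$ be its weight in block $i$ on the pattern with $X=0$, so that $\sum_i\alpha_i=1$. Every pattern with $X\le i$ agrees with this one through the first slot of block $i$, and receives the same weight there. The cost is therefore at least $\sum_ip_i\alpha_i^2$. By Cauchy--Schwarz,
\[
\cC(\nu)\ge\Big(\sum_{i=1}^R\frac1{p_i}\Big)^{-1}\ge\frac1{(R+R/W)\ln(W+1)}=(1-o(1))\frac W{T\ln W}.
\]

\noindent\textbf{Upper bound.} We give one causal rule that works for every pattern. Put
\[
\kappa=\frac W{\ln^3W},\qquad i_0=\Big\lceil\frac{R\ln^4W}W\Big\rceil,\qquad H=\sum_{i=i_0}^R\frac1i=(1+o(1))\ln W .
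\]
Offer every step the base weight $\kappa/T$. Offer the first step of each block $i\ge i_0$ a bonus of $1/(Hi)$. Grant the offers in order of time, truncating when the total reaches one. The bonuses alone sum to one, so this happens in some block $i^*\ge i_0$.

The granted base weights have squared norm at most $\kappa/T$. The granted bonuses have squared norm at most $1/(H^2(i^*-1))$. Fewer than $T/\kappa\le i^*W/\ln W$ steps precede block $i^*$, so $n\le(1+1/\ln W)\,i^*W$. Also $n\le T$ and $i^*\ge\ln^4W$. The triangle inequality now gives
\[
n\sum_t\chi_ta_t^2\le\Big(\sqrt\kappa+(1+o(1))\frac{\sqrt W}H\Big)^2=(1+o(1))\frac W{\ln^2W}
\]
for every pattern. Divide by $n$ and take the expectation under $\nu$.\qed

\end{document}
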